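\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wG}{\widetilde G}
\newcommand{\wY}{\widetilde Y}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Multiple Stopping with Few Monotone Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite-horizon stopping problem with $m$ exercise rights, the vector of one-step look-ahead stopping times is known to be optimal if the problem is monotone at all $m$ exercise levels.
We determine the exact worst-case fraction of the optimal value that this vector earns when monotonicity is assumed only on an arbitrary prescribed set of levels.
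The rewards are nonnegative, have an integrable supremum and tend to zero; the horizon may be infinite.
The fraction is $k/m$ for the set of the first $k$ levels.
For fixed $\eps\in(0,1)$, the smallest set of levels that guarantees the fraction $1-\eps$ has $\log m/\log(1+\eps)+O(1)$ elements.
We also find the sharp constant for a variant of the rule that uses no value functions.
For Markov chains, a guarantee that holds with one right, from every state and under every state-dependent thinning of the opportunities, holds with any number of rights.
We apply the theory to last-success problems with unbounded random horizons and with Markov-dependent trials.
\end{abstract}

\medskip
\noindent{\itshape Keywords:} optimal stopping; multiple stopping; monotone case; one-step look-ahead; last-success problem.

\smallskip
\noindent{\itshape 2020 Mathematics Subject Classification:} 60G40; 62L15.

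\section{Introduction}
The one-step look-ahead rule stops as soon as the present reward is at least the conditional mean of the next one.
Chow and Robbins~\cite{chowrobbins} called a problem monotone if this inequality, once true, remains true, and they proved the rule optimal in that case under integrability conditions.
Christensen and Irle~\cite{christensenirle} give an account based on the Doob decomposition.

With several exercise rights there is one stopping problem for each number of remaining rights, or \emph{level}, a reduction that goes back to Haggstrom~\cite{haggstrom}.
Look-ahead rules have been applied level by level to secretary and odds problems~\cite{ano2001,akm}.
The general statement is due to Ano~\cite[Theorem~2.4]{ano}: for nonnegative rewards in $\mathcal L^p$, $p>1$, on a finite horizon, the look-ahead vector is optimal if the problem is monotone at \emph{every} level.
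The companion paper~\cite{anobest} works under the same levelwise hypothesis.
Both papers show by examples that monotonicity at level one need not pass to higher levels, and in \cite[Example~1]{ano} the look-ahead vector earns $10/13$ of the value.
This raises the question of how much can be lost when some levels are not monotone, and of how many monotone levels are needed to keep the loss small.

We answer both questions for the problem
\begin{align*}
 \sup_{\tau^{[m]}<\cdots<\tau^{[1]}}E\Bigl[\sum_{i=1}^mX_{\tau^{[i]}}\Bigr],
\end{align*}
where $X$ is nonnegative and adapted, $E[\sup_nX_n]<\infty$, and $X_n\to0$ a.s.
These assumptions cover all nonnegative integrable rewards on a finite horizon.

Our main result, Theorem~\ref{th:main}, gives the exact worst-case relative loss $\eps_m(J)$ of the look-ahead vector over all problems that are monotone at the levels of a given set $J\ni1$.
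If $1\notin J$, the whole value can be lost.
The case $J=\{1,\ldots,m\}$ is Ano's theorem, extended to the infinite horizon, and it is the only case in which $\eps_m(J)=0$.
A monotone level limits the losses at the levels above it and supports the values at the levels below it.
As a result, for fixed $\eps\in(0,1)$, a suitable set of $\log m/\log(1+\eps)+O(1)$ levels guarantees a relative loss of at most $\eps$, and no smaller number does (Corollary~\ref{cor:log}).

Two further results concern the verification of the hypotheses.
Theorem~\ref{th:explicit} is a sharp counterpart of the main theorem in which both the rule and the hypothesis are expressed through an explicit recursion, without value functions.
Theorem~\ref{th:thinning} treats Markov chains.
It replaces all levelwise assumptions by a condition on the single-stopping problems obtained by deleting opportunities at random.

Section~\ref{sec:applications} turns to variants of the odds problem of Bruss~\cite{bruss}.
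For an arbitrary independent random horizon we obtain a guarantee that does not depend on $m$.
Under the condition of Presman and Sonin~\cite{presmansonin} it gives exact optimality, including the case of unbounded support left aside in~\cite{ano}.
For homogeneous Markov-dependent trials, every level above the first turns out to be monotone, even when the first is not.

\section{Optimal Multiple Stopping}
\subsection{Single stopping}
Let $(\F_n)_{n\in\N}$, $\N=\{0,1,\ldots\}$, be a filtration with $\F_0$ trivial, and let $X$ be a nonnegative adapted process such that
\begin{align}\tag{A}\label{A}
 E\Bigl[\sup_nX_n\Bigr]<\infty,\qquad X_n\to0\quad\text{a.s.}
\end{align}
A finite horizon $N$ corresponds to $X_n=0$ for $n>N$.
Stopping times may be infinite, $\inf\emptyset=\infty$, and every process is given the value $0$ at time $\infty$.
Relations between random variables hold almost surely.
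We write $x^{\pm}=\max\{\pm x,0\}$ and
\begin{align*}
 (KU)_n:=E[U_{n+1}\mid\F_n],\qquad \Pi_n:=E\Bigl[\sup_{k\ge n}X_k\Bigm|\F_n\Bigr].
\end{align*}
By \eqref{A}, $\Pi$ is a supermartingale with $\Pi\ge X$ and $E[\Pi_n]\to0$.

Let $U$ be adapted with $0\le U\le C\Pi$ for a constant $C$.
Its Snell envelope $S$ is the smallest supermartingale above $U$, so $S\le C\Pi$.
We use three standard facts; see Chapter~VI of Neveu~\cite{neveu}.
\begin{enumerate}
\item[(a)] $S=\max\{U,KS\}$.
\item[(b)] No other adapted process bounded in absolute value by a multiple of $\Pi$ solves this equation.
\item[(c)] If $\rho\le\sigma$ are stopping times, then $E[S_\sigma]\le E[S_\rho]$. Equality holds if $S_n=(KS)_n$ whenever $\rho\le n<\sigma$.
\end{enumerate}
For (b), the difference $\Delta$ of two solutions satisfies $|\Delta|\le K|\Delta|$, so $E|\Delta_n|$ is nondecreasing and tends to zero.
For (c), truncate both times at $k$ and use $E[S_k]\to0$.

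\subsection{Multiple stopping}
A vector of stopping times $(\tau^{[m]},\ldots,\tau^{[1]})$ is \emph{admissible} if $\tau^{[i]}\ge\tau^{[i+1]}+1$ for $i=1,\ldots,m$, where $\tau^{[m+1]}:=-1$.
An infinite entry is an unused right.
In the notation of~\cite{ano}, put $V^{[0]}=0$, let $X^{[i]}:=X+KV^{[i-1]}$, and let $V^{[i]}$ be the Snell envelope of $X^{[i]}$.
By induction, $0\le X^{[i]}\le V^{[i]}\le i\Pi$. Define
\begin{align*}
 G^{[i]}:=X^{[i]}-KX^{[i]},\qquad L^{[i]}:=V^{[i]}-X^{[i]},\qquad D^{[i]}:=V^{[i]}-V^{[i-1]}.
\end{align*}
These are the look-ahead function, the loss caused by exercising at once, and the marginal value of the $i$th right.
The first lemma is the usual verification argument, with the losses kept in the identity.

\begin{lemma}\label{lem:regret}
The maximal expected reward of an admissible vector is $V_0^{[m]}$.
If an admissible vector satisfies $L_n^{[i]}>0$ whenever $\tau^{[i+1]}<n<\tau^{[i]}$, then
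\begin{align}\label{eq:regret}
 V_0^{[m]}-E\Bigl[\sum_{i=1}^mX_{\tau^{[i]}}\Bigr]=\sum_{i=1}^mE\bigl[L^{[i]}_{\tau^{[i]}}\bigr].
\end{align}
\end{lemma}
\begin{proof}
For any admissible vector, (c) gives
\begin{align*}
 E\bigl[V^{[i]}_{\tau^{[i+1]}+1}\bigr]\ge E\bigl[V^{[i]}_{\tau^{[i]}}\bigr]
 =E\bigl[X_{\tau^{[i]}}+L^{[i]}_{\tau^{[i]}}\bigr]+E\bigl[V^{[i-1]}_{\tau^{[i]}+1}\bigr].
\end{align*}
Summation over $i$ proves ``$\ge$'' in \eqref{eq:regret}.
Under the stated condition equality holds, because $L^{[i]}>0$ implies $V^{[i]}=KV^{[i]}$.
The value $V_0^{[m]}$ is attained by letting $\tau^{[i]}$ be the first zero of $L^{[i]}$ after $\tau^{[i+1]}$.
\end{proof}

The next lemma is a form of the median recursion for marginal values.
It is known from sequential assignment~\cite{dlr,kennedy} and appears in~\cite[Lemma~3.4]{anowalk}; we include a proof for the present setting.
Put
\begin{align*}
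 Y^{[1]}:=X,\qquad Y^{[i]}:=\min\{X,KD^{[i-1]}\}\quad(i\ge2).
\end{align*}

\begin{lemma}\label{lem:marginal}
For every $i\ge1$, $Y^{[i]}$ is nonnegative, $D^{[i]}$ is its Snell envelope, and
\begin{align}\label{eq:marginal}
 G^{[i]}=X-KY^{[i]},\qquad L^{[i]}=(KD^{[i]}-X)^+=D^{[i]}-Y^{[i]}.
\end{align}
The processes $D^{[i]}$, $Y^{[i]}$ and $L^{[i]}$ are nonincreasing in $i$, and $G^{[i]}$ is nondecreasing in $i$.
Moreover, $KY^{[i]}\le Y^{[i]}$ on $\{Y^{[i]}<X\}$.
\end{lemma}
\begin{proof}
By (a), $L^{[i]}=(KD^{[i]}-X)^+$ and $V^{[i]}-KV^{[i]}=(X-KD^{[i]})^+$. Hence
\begin{align}\label{eq:split}
 V^{[i-1]}-KV^{[i-1]}=X-Y^{[i]},\qquad X^{[i]}=V^{[i-1]}+Y^{[i]}
\end{align}
for all $i\ge1$, and \eqref{eq:marginal} follows.

The process $D^{[1]}$ is the Snell envelope of $Y^{[1]}$.
Let $i\ge2$ and suppose that $D^{[i-1]}$ is a nonnegative supermartingale.
Then $Y^{[i]}\ge0$, and $KD^{[i-1]}$ is a supermartingale above $Y^{[i]}$.
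The Snell envelope $S$ of $Y^{[i]}$ therefore satisfies $S\le KD^{[i-1]}\le D^{[i-1]}$.
In particular, on $\{Y^{[i]}<X\}$ we have $Y^{[i]}=S\ge KS\ge KY^{[i]}$.
Treating this set and its complement separately, we obtain from \eqref{eq:split}
\begin{align*}
 \max\{X^{[i]},K(V^{[i-1]}+S)\}=V^{[i-1]}+\max\{Y^{[i]},KS-(X-Y^{[i]})\}=V^{[i-1]}+S.
\end{align*}
By (b), $D^{[i]}=S\le D^{[i-1]}$.
The other orderings follow from the definition of $Y^{[i]}$ and \eqref{eq:marginal}.
\end{proof}

\subsection{Partially monotone multiple stopping}
The problem is \emph{monotone at level $i$} if the events $A_n^{[i]}:=\{G_n^{[i]}\ge0\}$ are nondecreasing in $n$.
The \emph{look-ahead vector} and its expected reward are defined by $\sigma_{m+1}=-1$ and
\begin{align}\label{eq:ola}
 \sigma_i:=\inf\{n>\sigma_{i+1}:G_n^{[i]}\ge0\}\quad(i=m,\ldots,1),\qquad
 W^{[m]}:=E\Bigl[\sum_{i=1}^mX_{\sigma_i}\Bigr].
\end{align}
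On a finite horizon this is the vector of~\cite[Theorem~2.4]{ano}, with times after $N$ in place of the cemetery time.

\begin{lemma}\label{lem:monotone}
The look-ahead vector always satisfies \eqref{eq:regret}.
If the problem is monotone at level $j$, then $L^{[j]}=(G^{[j]})^-+KL^{[j]}$ and
\begin{align}\label{eq:potential}
 L_n^{[j]}=E\Bigl[\sum_{k\ge n}(G_k^{[j]})^-\Bigm|\F_n\Bigr].
\end{align}
In that case $\{L_n^{[j]}=0\}=A_n^{[j]}$.
\end{lemma}
\begin{proof}
We omit the superscript.
By (a), $L=(KL-G)^+$ at every level.
Thus $G<0$ implies $L>0$, and Lemma~\ref{lem:regret} applies to the look-ahead vector.
At a monotone level the same equation gives
\begin{align*}
 E[L_n\mathbf1_{A_n}]\le E[L_{n+1}\mathbf1_{A_n}]\le E[L_{n+1}\mathbf1_{A_{n+1}}].
\end{align*}
Since $E[L_n]\to0$, all these terms vanish, so $L_n=(KL)_n=0$ on $A_n$.
Off $A_n$ we have $L_n=(KL)_n+G_n^-$.
Hence $L=G^-+KL$ everywhere, and iteration gives \eqref{eq:potential}.
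\end{proof}

Let $1\in J\subset\{1,\ldots,m\}$.
For $j\in J$, the number of consecutive levels just above $j$ that are missing from $J$ is
\begin{align*}
 f(j):=\min\{i\in J\cup\{m+1\}:i>j\}-j-1 .
\end{align*}
Define
\begin{align}\label{eq:eps}
 \eps_m(J):=\max\ \frac{f(a_0)+\sum_{h=1}^k2^{h-1}f(a_h)}{f(a_0)+a_0+\sum_{h=1}^k2^{h-1}a_h},
\end{align}
where the maximum is over all $k\ge0$ and all chains $a_0>a_1>\cdots>a_k$ in $J$.
We have $\eps_m(J)<1$, because $f(a_h)<a_{h-1}-a_h$ gives
$\sum_{h=1}^k2^{h-1}(f(a_h)-a_h)\le a_0-2^ka_k<a_0$.

\begin{theorem}\label{th:main}
Let $1\in J\subset\{1,\ldots,m\}$.
If $X$ satisfies \eqref{A} and the problem is monotone at every level $j\in J$, then
\begin{align}\label{eq:main}
 W^{[m]}\ge\bigl(1-\eps_m(J)\bigr)V_0^{[m]}.
\end{align}
For every $m$ and $J$ the constant is best possible, even among finite-horizon problems on finite probability spaces.
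\end{theorem}
\begin{proof}
Steps 1 and 2 prove \eqref{eq:main}, and Steps 3--5 prove sharpness.
Write $J=\{j_1<\cdots<j_s\}$ and $f_t:=f(j_t)$, and put
\begin{align*}
 d_i:=D_0^{[i]},\qquad e_i:=E\bigl[L^{[i]}_{\sigma_i}\bigr].
\end{align*}
Then $V_0^{[m]}=\sum_id_i$ and $V_0^{[m]}-W^{[m]}=\sum_ie_i$.

\medskip\noindent\textit{Step 1. Constraints imposed by the monotone levels.}
Let $\theta_t:=\inf\{n:G_n^{[j_t]}\ge0\}$ for $t\le s$, and $\theta_{s+1}:=0$.
Lemma~\ref{lem:marginal} gives $\theta_{s+1}\le\theta_s\le\cdots\le\theta_1$. Set
\begin{align*}
 \ell_t:=E\Bigl[\sum_{\theta_{t+1}\le n<\theta_t}(G_n^{[j_t]})^-\Bigr],\qquad
 T_t:=\ell_t+\cdots+\ell_s,\qquad T_{s+1}:=0.
\end{align*}
The intervals $[\theta_{u+1},\theta_u)$ are disjoint, and $(G^{[j_t]})^-\ge(G^{[j_u]})^-$ for $u\ge t$.
Hence \eqref{eq:marginal} and Lemma~\ref{lem:monotone} yield
\begin{align}\label{eq:good}
 e_{j_t}=0,\qquad d_{j_t}\ge L_0^{[j_t]}\ge T_t .
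\end{align}
In particular, every $\ell_t$ is finite.

Now let $j_t<i\le j_t+f_t$.
Then $\sigma_i\ge\theta_{t+1}$; this is trivial for $t=s$, and otherwise follows from $\sigma_i\ge\sigma_{j_{t+1}}$.
Since $(G_n^{[j_t]})^-=0$ for $n\ge\theta_t$,
\begin{align*}
 e_i\le E\bigl[L_{\sigma_i}^{[j_t]}\bigr]=E\Bigl[\sum_{n\ge\sigma_i}(G_n^{[j_t]})^-\Bigr]\le\ell_t.
\end{align*}
We also have $e_i\le E[D^{[i]}_{\sigma_i}]\le d_i$ by (c), and $d_i\ge T_{t+1}$ by \eqref{eq:good} and the ordering of the marginal values.
For $\eps\in[0,1]$ the function $x\mapsto\eps\max\{x,T_{t+1}\}-x$ is nonincreasing. Therefore
\begin{align}\label{eq:bad}
 \eps d_i-e_i\ge\eps\max\{e_i,T_{t+1}\}-e_i\ge\eps\max\{\ell_t,T_{t+1}\}-\ell_t .
\end{align}

\medskip\noindent\textit{Step 2. Summation over the levels.}
Fix $\eps\in[\eps_m(J),1]$.
Let $b_t$ be the maximum of $\sum_{h=1}^k2^{h-1}(f(a_h)-\eps a_h)$ over $k\ge0$ and chains $j_t>a_1>\cdots>a_k$ in $J$.
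Then $b_1=0$.
Separating the chains that begin with $a_1=j_t$ from the others gives $b_{t+1}=\max\{b_t,\ f_t-\eps j_t+2b_t\}$.
By \eqref{eq:eps}, $f_t+b_t\le\eps(f_t+j_t)$.
In terms of $\phi_t:=\eps j_t-b_t$, these relations read
\begin{align}\label{eq:phi}
 \phi_1=\eps,\qquad \phi_{t+1}=\phi_t+\eps(f_t+1)-(f_t-\phi_t)^+,\qquad \phi_t\ge(1-\eps)f_t .
\end{align}
We claim that, for $t=1,\ldots,s$,
\begin{align}\label{eq:claim}
 \sum_{i\le j_t}(\eps d_i-e_i)\ge\phi_tT_t .
\end{align}
For $t=1$ this is \eqref{eq:good}.
Assume it for $t$ and write $T=T_{t+1}$. By \eqref{eq:bad},
\begin{align*}
 \sum_{i\le j_t+f_t}(\eps d_i-e_i)\ge\psi(\ell_t),\qquad
 \psi(x):=\phi_t(T+x)+f_t\bigl(\eps\max\{x,T\}-x\bigr).
\end{align*}
The function $\psi$ is affine on $[0,T]$, and on $[T,\infty)$ it has slope $\phi_t-(1-\eps)f_t\ge0$. Hence
\begin{align*}
 \psi(\ell_t)\ge\min\{\psi(0),\psi(T)\}=\bigl(\phi_t+\eps f_t-(f_t-\phi_t)^+\bigr)T .
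\end{align*}
If $t<s$, level $j_{t+1}$ contributes at least $\eps T$ by \eqref{eq:good}, which proves \eqref{eq:claim} for $t+1$.
If $t=s$, then $T=0$ and $j_s+f_s=m$, so $\sum_{i\le m}(\eps d_i-e_i)\ge0$.
The choice $\eps=\eps_m(J)$ gives \eqref{eq:main}.

\medskip\noindent\textit{Step 3. The extremal trees.}
A finite rooted tree with weights $x(v)\ge0$ defines a stopping problem as follows.
An observed walk starts at the root and moves to a uniformly chosen child at each step.
At the vertex $v$ the reward is $x(v)/p(v)$, where $p(v)$ is the probability of visiting $v$.
After a leaf all rewards are zero.
Each of the processes $Y^{[i]}$, $D^{[i]}$, $G^{[i]}$ is a function of the current vertex, and we multiply its value at $v$ by $p(v)$.
With this normalization the recursions and all signs are unchanged, the reward is $x(v)$, and $(Ku)(v)$ is the \emph{sum} of $u$ over the children of $v$.
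The expected reward of a strategy is the total weight of the vertices at which it exercises.

Fix a chain $a_0>\cdots>a_k$ in $J$ and write $c_h:=f(a_h)$.
We build trees $\mathcal S_h$ and $\mathcal B_h$, $h=k,\ldots,0$, whose vertices are called \emph{main}, \emph{side} or \emph{blank}.
\begin{itemize}
\item $\mathcal S_k$ is a path of $a_k$ main vertices.
\item $\mathcal B_h$ is a path of $m+1$ blank vertices, followed by a path of $c_h$ main vertices, followed by a copy of $\mathcal S_h$. In addition, a path of $a_h$ side vertices hangs from each of these $m+1$ blank vertices.
\item For $h\ge1$, $\mathcal S_{h-1}$ starts with a path of $a_{h-1}-a_h-c_h\ge1$ main vertices. The last of them has two children, the roots of a copy of $\mathcal S_h$ and of a copy of $\mathcal B_h$.
\end{itemize}
The example is $\mathcal B_0$.
Let the \emph{rank} $R(v)$ be the largest number of nonblank vertices on a downward path starting at $v$, counting $v$ itself.
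By induction, the roots of $\mathcal S_h$ and $\mathcal B_h$ have ranks $a_h$ and $a_h+c_h$, and the rank of a main vertex is attained on a path with no side vertices.
For $\gamma,\zeta\in(0,1)$, give the weight $\gamma^{R(v)}$ to a main vertex, $\zeta\gamma^{R(v)}$ to a side vertex, and $0$ to a blank vertex.

\medskip\noindent\textit{Step 4. The monotone levels of the example.}
Induction from the leaves in $D^{[i]}=\max\{Y^{[i]},KD^{[i]}\}$ proves two facts.
First, $D^{[i]}(v)=0$ for $i>R(v)$.
Second, $D^{[i]}(v)\ge y$ if some downward path from $v$ contains $i$ vertices of weight at least $y$.
Below a nonblank vertex $v$ there is a path containing $R(v)-1$ vertices heavier than $v$. It follows that, for all $v$,
\begin{align}\label{eq:treeY}
 Y^{[i]}(v)=x(v)\mathbf1_{\{i\le R(v)\}}.
\end{align}
Let $\nu(v)$ be the largest rank of a nonblank child of $v$, or $0$ if there is none.
Every nonblank child is strictly heavier than its parent, so \eqref{eq:marginal} and \eqref{eq:treeY} give
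\begin{align}\label{eq:treeG}
 G^{[i]}(v)\ge0\quad\Longleftrightarrow\quad i>\nu(v).
\end{align}
Monotonicity at level $i$ can thus fail only along an edge $v\to w$ with $\nu(v)<i\le\nu(w)$.
If $w$ is nonblank, then $\nu(w)<R(w)\le\nu(v)$.
If $w$ is one of the $m+1$ initial vertices of a copy of $\mathcal B_h$, then $\nu(v)=a_h$ and $\nu(w)\le a_h+c_h$.
No level in $(a_h,a_h+c_h]$ belongs to $J$, so the problem is monotone at every level of $J$.

\medskip\noindent\textit{Step 5. The loss in the example.}
The root has rank $a_0+c_0\le m$.
One can therefore exercise at every nonblank vertex, and $V_0^{[m]}$ is the total weight of the tree.
The number $n_h$ of main vertices of $\mathcal S_h$ satisfies $n_k=a_k$ and $n_{h-1}=a_{h-1}-a_h+2n_h$.
Hence $\mathcal B_0$ has
\begin{align*}
 c_0+n_0=c_0+a_0+\sum_{h=1}^k2^{h-1}a_h
\end{align*}
main vertices.

We follow the look-ahead vector by means of \eqref{eq:treeG}.
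Suppose that it enters a copy of $\mathcal B_h$ with at least $a_h$ rights and the walk does not turn into a side path.
It spends all but $a_h$ rights on the first $m$ blank vertices.
It then passes the last blank vertex and the next $c_h$ main vertices, and enters $\mathcal S_h$ with $a_h$ rights.
If it enters a copy of $\mathcal S_h$ with at least $a_h$ rights, it exercises at every vertex of the initial path and, for $h<k$, enters either subtree with at least $a_{h+1}$ rights.
The main vertices that it misses are thus exactly the $c_h$ indicated ones in each copy of each $\mathcal B_h$.
There are $2^{h-1}$ copies of $\mathcal B_h$ for $h\ge1$, so $c_0+\sum_{h=1}^k2^{h-1}c_h$ main vertices are missed.
As $\gamma\uparrow1$ and $\zeta\downarrow0$, the relative loss $1-W^{[m]}/V_0^{[m]}$ tends to the fraction in \eqref{eq:eps} for the chosen chain.
\end{proof}

\begin{remark}
The losses in the example do not depend on the convention of stopping at ties.
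Let $N$ be the depth of the tree, and add $\eta(N+1-n)$ to $X_n$ for $n\le N$.
For small $\eta>0$, the nonzero values of $G^{[i]}$ keep their signs.
The induction of Step~4 now gives $D_n^{[i]}\le\eta(N+1-n)$, before normalization, when $i$ exceeds the rank.
Hence every former tie at a time $n\le N$ becomes $G_n^{[i]}\ge\eta$.
\end{remark}

\begin{remark}
Neither $1\in J$ nor $X_n\to0$ can be dropped.
For $X_n=\mathbf1_{\{n=m+1\}}$, all levels $i\ge2$ are monotone, but $W^{[m]}=0$ and $V_0^{[m]}=1$.
For $X_n=1-2^{-n}$, all events $A_n^{[i]}$ are empty and the look-ahead vector never exercises.
\end{remark}

\begin{example}\label{ex:values}
For $J=\{1,\ldots,k\}$, only $f(k)=m-k$ can be nonzero, and $1-\eps_m(J)=k/m$.
In particular, monotonicity of the single-stopping problem guarantees exactly the fraction $1/m$.
Longer chains matter as soon as there are two gaps.
For $J=\{1,3\}$ and $m=6$, each one-element chain gives the loss $1/2$, whereas the chain $3>1$ gives $\eps_6(J)=4/7$.
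For $J=\{1,2,4,\ldots,2^k\}$ and $m=2^{k+1}-1$, the full chain gives
\begin{align*}
 1-\eps_m(J)\le\frac{m}{m+k2^{k-1}}\le\frac4{k+4}.
\end{align*}
\end{example}

Thus the powers of two give no guarantee that is uniform in $m$.
Geometric growth with any ratio below two does, and it is asymptotically the most economical choice.

\begin{corollary}\label{cor:log}
Let $\eps\in(0,1)$.
Let $s_m(\eps)$ be the least size of a set $J\subset\{1,\ldots,m\}$ such that \eqref{A} and monotonicity at the levels of $J$ imply $W^{[m]}\ge(1-\eps)V_0^{[m]}$. Then
\begin{align*}
 \frac{\log\bigl(\eps(1-\eps)m\bigr)}{\log(1+\eps)}-1\le s_m(\eps)\le\frac{\log m}{\log(1+\eps)}+1 .
\end{align*}
\end{corollary}
\begin{proof}
For the upper bound, take $j_1=1$ and $j_{t+1}=\lfloor(1+\eps)j_t\rfloor+1$, as long as these numbers do not exceed $m$.
Then $j_t\ge(1+\eps)^{t-1}$ and $f(j_t)\le\eps j_t$, so $\eps_m(J)\le\eps$ by \eqref{eq:eps}.

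Conversely, a set $J$ with the stated property contains $1$ and satisfies $\eps_m(J)\le\eps$, so \eqref{eq:phi} holds.
Since $\eps f_t-(f_t-\phi_t)^+\le\eps\phi_t$, we get $\phi_{t+1}+1\le(1+\eps)(\phi_t+1)$, and thus $\phi_t+1\le(1+\eps)^t$. Therefore
\begin{align*}
 m=\sum_{t=1}^s(f_t+1)\le\sum_{t=1}^s\frac{\phi_t+1}{1-\eps}\le\frac{(1+\eps)^{s+1}}{\eps(1-\eps)},
\end{align*}
which is the lower bound.
\end{proof}

\subsection{An explicit look-ahead rule}
The function $G^{[i]}$ involves the value $V^{[i-1]}$.
In applications one computes instead
\begin{align}\label{eq:recursion}
 \wG^{[1]}:=X-KX,\qquad \wG^{[i+1]}:=\wG^{[1]}+K\bigl[(\wG^{[i]})^+\bigr],
\end{align}
a recursion attributed in~\cite{ano} to Ano and Tamaki.
If levels $1,\ldots,i$ are monotone, then $\wG^{[i+1]}=G^{[i+1]}$, as in~\cite[Corollary~2.1]{ano}.
Indeed, $G^{[i+1]}=G^{[1]}+K(V^{[i]}-KV^{[i]})$, and at a monotone level Lemma~\ref{lem:monotone} gives $V^{[i]}-KV^{[i]}=G^{[i]}+L^{[i]}-KL^{[i]}=(G^{[i]})^+$.

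Above a nonmonotone level the two families may differ, but \eqref{eq:recursion} still defines a rule.
Let $\widetilde W^{[m]}$ be the expected reward of the vector \eqref{eq:ola} with $\wG$ in place of $G$.
The hypothesis of the next theorem can be checked from \eqref{eq:recursion} alone.
Its proof extends the Doob decomposition argument for one right (see~\cite{christensenirle}).

\begin{theorem}\label{th:explicit}
Let $1\in J\subset\{1,\ldots,m\}$.
Assume \eqref{A}, and suppose that for each $j\in J$ the events $\{\wG_n^{[j]}\ge0\}$ are nondecreasing in $n$. Then
\begin{align*}
 \widetilde W^{[m]}\ge\Bigl(\min_{j\in J}\frac{j}{j+f(j)}\Bigr)V_0^{[m]},
\end{align*}
and the constant is best possible for every $m$ and $J$.
\end{theorem}
\begin{proof}
Put $\wY^{[1]}:=X$, $\wY^{[i+1]}:=\min\{X,K\wY^{[i]}\}$ and $\xi^{[i]}:=(\wG^{[i]})^-$.
Induction on $i$ gives
\begin{align*}
 \wG^{[i]}=X-K\wY^{[i]},\qquad K\wY^{[i]}=\wY^{[i+1]}+\xi^{[i]},\qquad 0\le\wY^{[i+1]}\le\wY^{[i]}.
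\end{align*}
For $\Phi^{[k]}:=\sum_{i=1}^k\wY^{[i]}$ and $k\ge1$ it follows that
\begin{align}\label{eq:increments}
 X+K\Phi^{[k-1]}-\Phi^{[k]}=\sum_{i<k}\xi^{[i]},\qquad
 K\Phi^{[k]}-\Phi^{[k]}=\sum_{i<k}\xi^{[i]}-\wG^{[k]}.
\end{align}
Given an admissible vector, let $k_n$ be the number of rights not exercised before time $n$; note that $k_{n+1}$ is $\F_n$-measurable.
Let $M_n$ be the reward collected before time $n$ plus $\Phi_n^{[k_n]}$.
Then $M_0=\Phi_0^{[m]}$, and $E[M_n]$ tends to the expected total reward, because $0\le\Phi_n^{[k_n]}\le mX_n$.
The drift $E[M_{n+1}-M_n\mid\F_n]$ is zero if $k_n=0$.
Otherwise it is given by \eqref{eq:increments} with $k=k_n$: by the first expression if a right is exercised at $n$, and by the second if not.

The drift never exceeds $\sum_{i\le m}\xi_n^{[i]}$.
For the vector defined by $\wG$ it equals $\sum_{i\le k_n}\xi^{[i]}_n$, and $k_n\ge i$ for $n<\vartheta_i:=\inf\{l:\wG_l^{[i]}\ge0\}$.
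Hence $V_0^{[m]}\le\sum_{i\le m}\lambda_i$ and $\widetilde W^{[m]}\ge\sum_{i\le m}\mu_i$, where
\begin{align*}
 \lambda_i:=\wY_0^{[i]}+E\Bigl[\sum_{n\ge0}\xi_n^{[i]}\Bigr],\qquad
 \mu_i:=\wY_0^{[i]}+E\Bigl[\sum_{n<\vartheta_i}\xi_n^{[i]}\Bigr].
\end{align*}
Both sequences are nonincreasing in $i$, since $\wY^{[i]}$, $\xi^{[i]}$ and $\vartheta_i$ are.
By hypothesis, $\lambda_j=\mu_j<\infty$ for $j\in J$.

With $j_t$ and $f_t$ as before, put $\omega_t:=\lambda_{j_t}-\lambda_{j_{t+1}}\ge0$ for $t<s$ and $\omega_s:=\lambda_{j_s}$.
Comparison with the nearest levels of $J$ above and below $i$ gives
$\mu_i\ge\sum_{t:\,j_t\ge i}\omega_t$ and $\lambda_i\le\sum_{t:\,j_t+f_t\ge i}\omega_t$. Therefore
\begin{align*}
 \widetilde W^{[m]}\ge\sum_t\omega_tj_t,\qquad V_0^{[m]}\le\sum_t\omega_t(j_t+f_t),
\end{align*}
which proves the inequality.

For sharpness, take the tree in the proof of Theorem~\ref{th:main} for the one-element chain $a_0=j$.
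Each nonblank vertex there begins a single path of increasing weights, so $\wY^{[i]}$ is also given by \eqref{eq:treeY}.
Thus $\wG^{[i]}=G^{[i]}$ for all $i$, and $\widetilde W^{[m]}/V_0^{[m]}\to j/(j+f(j))$.
\end{proof}

When $J$ consists of the powers of two, this constant exceeds $1/2$, in contrast with Example~\ref{ex:values}.
The two theorems differ in their hypotheses as well as in their rules.
For $J=\{1,\ldots,m\}$, both the hypotheses and the rules coincide.

\subsection{Markovian case}
Let $X_n=g(Z_n)$, where $g\ge0$ is measurable and $Z$ is a possibly killed Markov chain with substochastic kernel $K$.
The reward is zero after killing, and time may be part of the state.
Assume that \eqref{A} holds from every initial state.
All processes above are then measurable functions of the current state, denoted by the same symbols.
Snell envelopes correspond to least majorants $w$ with $Kw\le w$.

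Let $r$ be a measurable function of the state with values in $[0,1]$.
Delete each visit $Z_n$, $n\ge1$, independently with probability $r(Z_n)$.
This is the mechanism of refused offers in the secretary problem of Smith~\cite{smith}.
The remaining visits form a Markov chain, whose kernel $K_r$ satisfies
\begin{align}\label{eq:Kr}
 K_ru=\sum_{k\ge0}(KM_r)^kK[(1-r)u]=K[(1-r)u+rK_ru],\qquad u\ge0,
\end{align}
where $M_r$ is multiplication by $r$.
We call $(K_r,g)$ a \emph{thinned problem}.
It inherits \eqref{A}, and $r=0$ gives the original problem.

\begin{theorem}\label{th:thinning}
Assume \eqref{A} from every initial state, and let $c\in[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] In every thinned problem and from every state, the look-ahead rule with one right earns at least $c$ times the optimal value.
\item[(ii)] In every thinned problem, from every state and for every $m\ge1$, the look-ahead vector with $m$ rights earns at least $c$ times the optimal value.
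\end{enumerate}
Moreover, whether or not (i) holds, each look-ahead function $G^{[i]}$ of each thinned problem equals $g-K_rg$ for some $r$.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i).
Successive thinnings by $r$ and $r'$ amount to one thinning by $1-(1-r)(1-r')$.
It therefore suffices to prove the other assertions for the original problem.

Fix $i$ and write $y=Y^{[i]}$.
On $\{y<g\}$ we have $Ky\le y$ by Lemma~\ref{lem:marginal}.
Put $r:=(g-y)/(g-Ky)$ on this set and $r:=0$ elsewhere.
Then $0\le r\le1$ and
\begin{align*}
 y=(1-r)g+rKy .
\end{align*}
Apply $K$ and iterate.
After $k$ steps the remainder is $(KM_r)^kKy\le K^{k+1}g$, which tends to zero by \eqref{A}.
Hence $Ky=K_rg$, that is, $G^{[i]}=g-K_rg$.

Let $v=\max\{g,K_rv\}$ be the one-right value of this thinned problem, and put $w:=(1-r)v+rK_rv$.
By \eqref{eq:Kr}, $Kw=K_rv\le w$.
Also $w\ge(1-r)g+rK_rg=y$.
Thus $w\ge D^{[i]}$ by Lemma~\ref{lem:marginal}, and
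\begin{align*}
 v=\max\{g,Kw\}\ge\max\{g,KD^{[i]}\}=g+L^{[i]}.
\end{align*}
At a state with $G^{[i]}\ge0$, the one-right look-ahead rule of the thinned problem stops at once.
There (i) gives $g\ge cv\ge c(g+L^{[i]})$.
Evaluating at $Z_{\sigma_i}$, taking expectations and summing over $i$, we obtain $W^{[m]}\ge cV_0^{[m]}$ from \eqref{eq:regret}.
\end{proof}

For $c=1$ this is a criterion for exact optimality with any number of rights that involves only single-stopping problems.
It does not require monotonicity: the deterministic rewards $3,1,2$ satisfy (i) with $c=1$.
The propagation result in~\cite[Proposition~2.5]{ano} assumes that $G^{[1]}$ is deterministic.
Since $X_n=E[\sum_{k\ge n}G_k^{[1]}\mid\F_n]$ on a finite horizon, that result concerns deterministic unimodal rewards, and the proof of Theorem~\ref{th:horizon} below recovers it.

\section{Applications: Last-Success Problems}\label{sec:applications}
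Indicators $I_1,I_2,\ldots$ are observed in order, and the decision maker wins if one of at most $m$ selected indices is the last success.
A selection at a failure cannot win, so we work with the chain of success epochs, started at the first success.
Different selections win on disjoint events, and the winning probability is therefore an expected sum of rewards.

\subsection{Odds problem with an unbounded random horizon}
Let the $I_i$ be independent, with $p_i=P(I_i=1)\in(0,1)$ and $q_i=1-p_i$.
Only the first $N_0$ trials take place, where $N_0$ is finite, independent of $(I_i)$, and has law $\delta_k=P(N_0=k)$.
As long as the trials continue, only the indicators are observed.
A strategy is thus a vector of stopping times of $(I_i)$, and selections after $N_0$ are void.
The reward for selecting a success at $i$ is
\begin{align*}
 y_i:=\sum_{k\ge i}\delta_k\prod_{n=i+1}^kq_n .
\end{align*}
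Since $y_i\le P(N_0\ge i)\to0$, condition \eqref{A} holds for every law of $N_0$.

The difference $y_i-y_{i+1}=\delta_i-p_{i+1}y_{i+1}$ is the quantity called $d_i$ in~\cite[Section~3.2]{ano}.
The Presman--Sonin condition therefore takes the form
\begin{align}\tag{PS}\label{PS}
 y_i\ge y_{i+1}\quad\Longrightarrow\quad y_j\ge y_{j+1}\ \text{ for all }j>i\qquad(i\ge1).
\end{align}
The optimality of threshold rules under this condition is due to Kurushima and Ano~\cite{kurushimaano}; it is stated in~\cite[Theorem~3.4]{ano} for bounded $N_0$.
Let $i_0:=\min\{i\ge1:y_i\ge y_{i+1}\}$, which is finite.
Let $\kappa$ be the largest number in $[0,1]$ such that $y_j\ge\kappa y_k$ whenever $i_0\le j\le k$.

\begin{theorem}\label{th:horizon}
For every law of $N_0$ on $\N$ and every $m$, the look-ahead vector on the success epochs wins with probability at least $\kappa$ times the optimal one.
Under \eqref{PS} it is optimal, and there are thresholds $i_*^{[m]}\le\cdots\le i_*^{[1]}\le i_0$ such that, with $\ell$ rights left, it selects a success at $i$ if and only if $i\ge i_*^{[\ell]}$.
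\end{theorem}
\begin{proof}
Let $K$ be the deterministic shift $i\mapsto i+1$, with reward $y$.
The success chain is its thinning by $(q_i)$, so we verify condition (i) of Theorem~\ref{th:thinning} for the shift.
Fix $r$, put $z_i:=(K_ry)(i)$, and let $v$ be the one-right value of the thinned problem.
The look-ahead set is $B=\{i:y_i\ge z_i\}$.
If $i\in B$ and $i<i_0$, then
\begin{align*}
 (1-r(i+1))y_{i+1}+r(i+1)z_{i+1}=z_i\le y_i<y_{i+1},
\end{align*}
which forces $i+1\in B$.

For $j\ge i_0$ we have $\kappa v_j\le\kappa\sup_{k\ge j}y_k\le y_j$.
If $i\in B$ and $\kappa v_j\le y_j$ for all $j>i$, then $\kappa v_i\le\max\{y_i,z_i\}=y_i$.
Downward induction from $i_0$ thus gives $\kappa v\le y$ on $B$, which is (i) with $c=\kappa$.

Under \eqref{PS}, $y$ is nonincreasing from $i_0$ on.
Then $\kappa=1$ and $B$ contains every $i\ge i_0$, so $B$ is an upper interval for every $r$.
By the last assertion of Theorem~\ref{th:thinning}, each set $\{G^{[\ell]}\ge0\}$ is an upper interval containing $i_0$.
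Lemma~\ref{lem:marginal} orders the thresholds.
\end{proof}

Under \eqref{PS} all levels are therefore monotone, and the thresholds can be computed from \eqref{eq:recursion}.
No truncation is needed for geometric, Poisson or negative binomial horizons that satisfy \eqref{PS}.

\subsection{Markov-dependent trials}
Let $I_1,\ldots,I_N$ be a Markov chain, with $\alpha_i=P(I_{i+1}=0\mid I_i=1)$ and $\beta_i=P(I_{i+1}=1\mid I_i=0)$ in $(0,1)$ for $i<N$.
Set $\alpha_N=1$ and $\beta_N=0$.
The problem with one selection was studied by Hsiau and Yang~\cite{hsiauyang}.
A success at $i$ is the last one with probability $x_i=\alpha_i\prod_{k=i+1}^{N-1}(1-\beta_k)$.
If $P_{ij}$ is the kernel of the success chain, then $P_{ij}x_j/x_i$ equals $u_i$ for $j=i+1$ and $\rho_j$ for $j\ge i+2$, where
\begin{align*}
 u_i=\frac{(1-\alpha_i)\alpha_{i+1}}{\alpha_i(1-\beta_{i+1})},\qquad
 \rho_j=\frac{\beta_{j-1}\alpha_j}{(1-\beta_{j-1})(1-\beta_j)};
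\end{align*}
see~\cite[Section~3.3]{ano}.
Put $H_i:=u_i+\sum_{j=i+2}^N\rho_j$ for $i<N$.
If $H$ is nonincreasing, all levels are monotone by a theorem of Ano, Kakie and Miyoshi~\cite{anokakiemiyoshi}, reproved as \cite[Theorem~3.7]{ano}.
Lemma~\ref{lem:marginal} allows the computation in that proof to be made at one level, with no assumption on the lower ones.

\begin{proposition}\label{prop:markov}
Let $b\ge0$ be an integer, and suppose that $H_i\ge H_{i+1}$ for $1\le i\le N-b-2$.
Then every level $\ell>b$ is monotone, and with $\ell>b$ rights left it is optimal to select the next success at or after a deterministic threshold.
Every homogeneous chain satisfies the hypothesis with $b=1$.
\end{proposition}
\begin{proof}
Fix $\ell>b$ and put $w_j:=Y^{[\ell]}(j)/x_j\in[0,1]$. By \eqref{eq:marginal}, for $i<N$,
\begin{align*}
 G^{[\ell]}(i)=x_i(1-h_i),\qquad h_i:=u_iw_{i+1}+\sum_{j=i+2}^N\rho_jw_j .
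\end{align*}
Suppose that $i\ge1$ and $G^{[\ell]}(i+1)<0$.
If fewer than $\ell$ trials remain from $j$ on, then $Y^{[\ell]}(j)\le D^{[\ell]}(j)=0$.
Since some $w_j$ with $j\ge i+2$ is positive, we must have $i\le N-\ell-1\le N-b-2$.
Also $w_{i+1}=1$, because $Y^{[\ell]}<x$ implies $G^{[\ell]}>0$ by Lemma~\ref{lem:marginal}. Therefore
\begin{align*}
 h_i-h_{i+1}=u_i+(\rho_{i+2}-u_{i+1})w_{i+2}=(1-w_{i+2})u_i+w_{i+2}(H_i-H_{i+1})\ge0,
\end{align*}
and $G^{[\ell]}(i)<0$.
Thus $\{G^{[\ell]}\ge0\}$ is an upper interval, and level $\ell$ is monotone.
By Lemma~\ref{lem:monotone}, this interval is the optimal stopping set $\{L^{[\ell]}=0\}$.
For a homogeneous chain, $u_i=u_{i+1}$ and hence $H_i-H_{i+1}=\rho_{i+2}>0$ whenever $i\le N-3$.
\end{proof}

For a homogeneous chain with $N\ge3$ and $2\beta\le\alpha<1/2$,
\begin{align*}
 H_{N-2}=\frac{1-\alpha+\beta}{1-\beta}\le1<\frac{1-\alpha}{\alpha}=H_{N-1}.
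\end{align*}
Level one is then the only level that is not monotone.
So even in this classical model the monotone levels need not form an initial segment.

\end{document}
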